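\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\OPT}{\mathrm{OPT}}
\begin{document}

\title{Minimum-cost flow of value two requires exponential
$(\min,+)$ circuits: a size--approximation trade-off for small flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Shortest paths are computed by $(\min,+)$ circuits, the standard model
of pure dynamic programming, of cubic size. We prove that the minimum
cost of a flow of value two, in the complete network with $n$ vertices
and unit capacities, requires such circuits of size $2^{\Theta(n)}$.
More generally, for every fixed flow value $k\ge 2$ and every
$1\le\alpha\le n^{k-1}$, the logarithm of the size needed for
approximation ratio $\alpha$ is $n/\alpha^{1/(k-1)}$, up to a factor
$O(\log 2\alpha)$ and an additive term $O(\log n)$. Hence the best ratio
attainable in polynomial size is $n^{k-1}$, up to a polylogarithmic
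factor. It also follows that a polynomial which detects flows of value
$k$, and has a polynomial-size arithmetic circuit without cancellation,
must have degree $n^{k-o(1)}$.
\end{abstract}

\section{Introduction}

A minimum-cost flow of value one is a shortest path. Its cost is given by
the Bellman--Ford recurrence, which uses only minima and sums, and which
can be parallelized by doubling. Recurrences of this kind are called
\emph{pure dynamic programs}. They are modelled by $(\min,+)$ circuits
\cite{JS82,J15}.

For a flow of small value $k\ge 2$, the usual efficient algorithms need
something more. Successive shortest paths, and in particular Suurballe's
algorithm \cite{S74}, subtract costs in a residual network. Lingas and
Persson \cite{LP} gave a parallel dynamic program on the original network,
with $2^k(kn)^{O(1)}$ processors for polynomially bounded costs. It sums
over systems of $k$ walks, disjoint or not, and relies on the unwanted
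monomials cancelling in characteristic two. In acyclic networks neither
device is needed: the pebbling technique of \cite{FHW80} gives a pure
dynamic program of size $n^{O(k)}$. One may therefore ask whether small
flows in general networks have a polynomial-size Bellman--Ford recurrence,
or at least an approximate one.

In this paper, we show that they do not, and we determine almost exactly
what pure dynamic programming can achieve. Let $S(n,k,\alpha)$ be the
minimum size of a $(\min,+)$ circuit that approximates, within the ratio
$\alpha$, the minimum cost of a flow of value $k$ in the complete directed
network with $n$ vertices and unit capacities. For every fixed $k\ge2$
and all $1\le\alpha\le n^{k-1}$, we prove
\[
\Omega\!\left(\frac{n}{\alpha^{1/(k-1)}\log 2\alpha}\right)-O(\log n)
\le \log S(n,k,\alpha)\le
O\!\left(\frac{n}{\alpha^{1/(k-1)}}+\log n\right).
\]

Thus the second unit of flow raises the size from $O(n^3)$ to
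$2^{\Theta(n)}$, the same form of bound as for the travelling salesman
problem \cite{JS82}. In polynomial size, each additional unit of flow
worsens the best ratio by a factor $n^{1-o(1)}$. The lower bound uses
only the edge costs $1$ and $\lfloor\alpha n\rfloor+1$. It also holds for
undirected networks and for vertex-disjoint paths, and its exponent
deteriorates only polynomially with $k$.

The same proof shows that cancellation cannot be removed from the approach
of \cite{LP}. The polynomial used there to detect $k$ disjoint paths has
degree less than $kn$. For fixed $k\ge 2$ and without cancellation, degree
$O(n)$ forces size $2^{\Omega(n)}$, and polynomial size forces degree
$n^{k-o(1)}$.

Our argument examines the computation on a single input, a random system
of $k$ disjoint paths. We confront it with cuts that are crossed by only
$k-1$ cheap edges, called bridges. Suppose that a test on two gate values
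accepts many combinations of a bridge and a place at which to cut a path.
Since the continuation of the path is unpredictable, the test also accepts
a combination in which the path goes over the bridge. This lets us protect
$k-1$ of the paths, one at a time, while we descend through a parse tree
of the circuit. Each protected path multiplies the lower bound on the
number of leaves by roughly $n/\log S$, where $S$ is the circuit size.

\par\vskip 3pt\noindent
{\bf Related work.}
Exponential lower bounds for exact $(\min,+)$ circuits are known for
assignments, tours and arborescences \cite{JS82}, and a bound
$2^{\Omega(\sqrt n)}$ for spanning trees was proved in \cite{JS19}. For
recent developments see \cite{HS26,KN25}. Jukna and Seiwert \cite{JS20a}
studied approximation. They showed that the monotone Boolean complexity of
the decision problem is a lower bound for every finite ratio, and they
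related the ratio to a notion of degree. Applied through $k\times k$
assignments, the known results give size $2^{\Omega(k)}$ for exact flows
of value $k$. The monotone bounds for matching \cite{CGRSS,R26} give
$2^{\Omega(\sqrt k)}$ for approximate ones. We know of no earlier
superpolynomial bound for any fixed $k$. The Boolean bound cannot supply
one, because the decision problem has monotone circuits of size
$n^{O(k)}$.

We borrow three ideas. Playing paths against cuts goes back to Karchmer
and Wigderson \cite{KW90}. The splitting of parse trees is standard in
depth reduction \cite{B74,VSBR83}. The alternation between pruning and
projecting thick sets is due to Raz and McKenzie \cite{RM99}. We apply it
to pairs of coordinates, one for a path and one for a bridge, and we
choose the pairing adaptively.

\par\vskip 3pt\noindent
{\bf Organization.}
Section 2 defines the problem and the model. Section 3 constructs the hard
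inputs, Section 4 deals with parse trees, and Section 5 combines the two
into the lower bound. Section 6 gives the upper bounds. The main results
are collected in Section 7.

\section{Terminology}

We write $[m]=\{1,\dots,m\}$. Our network is the complete directed graph
on $n$ vertices, with a source $s$, a sink $t$ and unit edge capacities.
Throughout, $k\ge2$ and $n\ge4k$. For a vector $c$ of nonnegative edge
costs, $\OPT(c)$ is the minimum cost of a flow of value $k$. Equivalently,
it is the minimum total cost of $k$ edge-disjoint simple $s$--$t$ paths.
In the \emph{variants} of the problem, the graph is undirected, or the
paths must in addition be internally vertex-disjoint, or both.

The inputs of a \emph{$(\min,+)$ circuit} are edge costs and nonnegative
integer constants. Each gate takes the minimum or the sum of two earlier
nodes. The \emph{size} is the number of nodes. We denote the value of a
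node $g$ by $g(c)$, and the output of a circuit $F$ by $F(c)$. The circuit
has \emph{ratio $\alpha$} on a set of cost vectors if
\[
\OPT(c)\le F(c)\le\alpha\,\OPT(c)
\]
for every $c$ in the set. When no set is named, as in the definition of
$S(n,k,\alpha)$, we mean all nonnegative real vectors. In that case real
constants would not help. Replacing them by zero yields the function
$\lim_{\lambda\to\infty}F(\lambda c)/\lambda$, which has the same ratio.

\section{Disjoint paths and bridged cuts}

In Sections 3--5 we fix $\alpha$ with $1\le\alpha\le n^{k-1}$, and put
\[
L=\lfloor n/(4k)\rfloor,\qquad d=\lfloor\alpha n\rfloor,\qquad C=d+1 .
\]
Then $4kL\le n\le 8kL$ and $d\le n^k$. Choose $(k+1)L$ pairwise
vertex-disjoint edges $v=(v^-,v^+)$ that avoid $s$ and $t$, and call them
\emph{links}. There is room for them, since $2(k+1)L+2\le4kL$.

A \emph{path system} $x$ is an array $(p_{i,\ell})_{i\in[k],\ell\in[L]}$
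of distinct links. Its $i$-th path is
\[
s,\ p_{i,1}^-,\ p_{i,1}^+,\ \dots,\ p_{i,L}^-,\ p_{i,L}^+,\ t .
\]
The paths are internally vertex-disjoint and have $k(2L+1)\le n$ edges in
total. Let $e_{i,\ell}$ be the edge of path $i$ that enters
$p_{i,\ell}^-$. Let $U$ be the set of the $L$ links that $x$ does not use.
The vector $c_x$ gives cost $1$ to the edges of the paths and cost $C$ to
all other edges.

Let $\theta\in[L]^k$, and let $z=(z_1,\dots,z_{k-1})$ be any sequence of
links, possibly with repetitions. We call the $\theta_i$ \emph{positions}
and the $z_j$ \emph{bridges}. Put
\[
A=\{s\}\cup\{p_{i,\ell}^-,p_{i,\ell}^+ : i\in[k],\ \ell<\theta_i\}
\cup\{z_1^-,\dots,z_{k-1}^-\}.
\]
The \emph{cut vector} $c_{x,\theta,z}$ gives cost $C$ to every edge that
has exactly one endpoint in $A$ and is not a bridge. All other edges get
cost $1$. For given $\theta$ and $z$, this vector depends on path $i$ only
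through its first $\theta_i-1$ links.

A circuit $F$ is \emph{separating} if $F(c_x)\le d<F(c_{x,\theta,z})$ for
all $x$, $\theta$ and $z$.

\begin{lemma}\label{lem:sep}
A circuit that has ratio $\alpha$ on the cost vectors with entries in
$\{1,C\}$, for the problem or for one of its variants, is separating.
\end{lemma}
\begin{proof}
We have $\OPT(c_x)\le n$ and $F(c_x)$ is an integer, so $F(c_x)\le d$.
Any $k$ edge-disjoint $s$--$t$ paths leave $A$ through at least $k$
distinct edges, and one of these is not a bridge. Hence
$\OPT(c_{x,\theta,z})\ge C$.
\qed\end{proof}

A \emph{matching} $M$ is a set of pairs $(i,j)\in[k]\times[k-1]$ in which
no path index $i$ and no bridge index $j$ is repeated. Indices that do not
occur in $M$ are \emph{free}. Given $x$, let $\Omega_M$ be the set of all
assignments of a position $\theta_i\in[L]$ to each free $i$ and of a link
$z_j\in U$ to each free $j$. We call its elements \emph{points}.

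A \emph{completion} of a point of $\Omega_M$ is a cut vector obtained as
follows. For each $(i,j)\in M$, choose any $\theta_i\in[L]$ and set
$z_j=p_{i,\theta_i}$. In other words, every matched path is cut at its own
bridge.

\begin{lemma}\label{lem:exp}
In any completion of a point of $\Omega_M$, the only edges of the paths of
$x$ that have cost $C$ are the edges $e_{i,\theta_i}$ with $i$ free.
\end{lemma}
\begin{proof}
Free bridges lie on no path, so $A$ meets each path in an initial segment.
If $i$ is free, the edge that leaves this segment is $e_{i,\theta_i}$. If
$i$ is matched, it is the bridge $p_{i,\theta_i}$.
\qed\end{proof}

From now until the end of Section 5, $F$ is a separating circuit of size
$S$, and
\[
\sigma=\ln S+k\ln n,\qquad \delta=12\sigma/L .
\]
A \emph{comparison} is a condition $g(c)>a$ on a cost vector $c$, where
$g$ is a node of $F$ and $a\in[d]$. A \emph{test} is either a comparison,
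or the conjunction of a comparison with the negation of a comparison.
There are at most $Sd(Sd+1)\le 2S^2n^{2k}$ tests, and they do not depend
on $x$. For a test $T$, let $Y_M(T)$ be the set of points of $\Omega_M$
that have a completion satisfying $T$.

For free $i$ and $j$, write $M+ij=M\cup\{(i,j)\}$. Let
$\pi_{ij}:\Omega_M\to\Omega_{M+ij}$ be the map that forgets $\theta_i$ and
$z_j$. The sets $\pi_{ij}^{-1}(w)$ are the \emph{$(i,j)$-fibres}. Each has
$L^2$ points.

The next lemma is the key step. No point of a fibre puts bridge $j$ on
path $i$. Nevertheless, a test that accepts many of these points must also
accept a cut that does so.

\begin{lemma}\label{lem:gen}
There is a path system $x$ such that, for every test $T$, every matching
$M$, all free $i,j$ and every $w\in\Omega_{M+ij}$,
\[
|Y_M(T)\cap\pi_{ij}^{-1}(w)|\ge\delta L^2
\quad\Longrightarrow\quad w\in Y_{M+ij}(T).
\]
\end{lemma}
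\begin{proof}
Fix $T$, $M$, $i$, $j$ and $w$ before choosing $x$. Since $U$ is not yet
known, we allow the bridges in $w$ to be arbitrary links. The number of
choices is at most
\[
2S^2n^{2k}\cdot k^k\cdot k^2\cdot n^{2k-3}\le 2S^2n^{5k}<e^{6\sigma}.
\]
Now choose $x$ uniformly at random. Condition on all paths except path
$i$, and reveal $p_{i,1},\dots,p_{i,L}$ in this order. Call a link
\emph{available} at step $\ell$ if it is neither on another path nor among
$p_{i,1},\dots,p_{i,\ell-1}$. There are at most $2L$ available links, and
$p_{i,\ell}$ is uniformly distributed among them.

Let $Z_\ell$ be the set of available links $v$ for which $T$ holds at some
cut vector of the following form: $\theta_i=\ell$, $z_j=v$, the other free
coordinates are given by $w$, and $z_{j'}=p_{i',\theta_{i'}}$ for all
$(i',j')\in M$. These vectors depend on path $i$ only through its first
$\ell-1$ links. Hence $Z_\ell$ is determined before step $\ell$. The
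conditional probability $q_\ell$ that $p_{i,\ell}\in Z_\ell$ is at least
$|Z_\ell|/(2L)$. Since $(1-q)e^q\le1$, successive conditioning gives
\[
\mathbb{E}\left[\,\prod_{\ell=1}^L
\mathbf{1}[p_{i,\ell}\notin Z_\ell]\,e^{q_\ell}\right]\le 1 .
\]

Suppose that $w\in\Omega_{M+ij}$ and that the implication fails. Links in
$U$ are available at every step, so the premise gives
$\sum_\ell|Z_\ell|\ge\delta L^2$. Thus
$\sum_\ell q_\ell\ge\delta L/2=6\sigma$. Moreover,
$p_{i,\ell}\notin Z_\ell$ for all $\ell$, because otherwise a completion
of $w$ would satisfy $T$. The product is therefore at least $e^{6\sigma}$.
By Markov's inequality, this has probability at most $e^{-6\sigma}$. A
union bound finishes the proof.
\qed\end{proof}

We fix a path system $x$ as in Lemma \ref{lem:gen}.

\section{Pieces of a parse tree}

\begin{lemma}\label{lem:tree}
There is a rooted tree with at most $d$ leaves, in which every inner node
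has two children, every node carries a comparison, and every leaf is
labelled by an edge of a path of $x$, such that the following holds. Say
that a cost vector $c$ \emph{raises} a node if it satisfies the comparison
of that node. Then
\begin{enumerate}
\item[(a)] every cut vector raises the root;
\item[(b)] if $c$ raises an inner node, it raises one of its children;
\item[(c)] $c$ raises a leaf labelled $e$ if and only if $c(e)>1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Unfold $F$ into a tree, starting at the output. At a sum gate keep both
arguments. At a minimum gate keep one argument that attains the minimum
under $c_x$. Declare a copy of $g$ raised by $c$ if $g(c)>g(c_x)$.

Property (a) holds because $F$ is separating. Property (b) is clear at sum
gates. If a minimum gate $g$ with kept argument $g'$ is raised, then
$g'(c)\ge g(c)>g(c_x)=g'(c_x)$, so (b) holds there too.

Under $c_x$, the value of each tree node is the sum of the values of the
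leaves below it. These are nonnegative integers with total
$F(c_x)\le d<C$. Hence every non-constant leaf is an edge $e$ with
$c_x(e)=1$, and there are at most $d$ such leaves. This also gives (c).

Constant leaves are never raised. By (b), neither is any node that has
only constant leaves below it. Delete all these nodes; by (a), the root
survives. Then repeatedly replace a node that has one child by that child.
Properties (a)--(c) are preserved. Each remaining node has
$g(c_x)\in[d]$, so its condition is a comparison.
\qed\end{proof}

A \emph{piece} is a pair $\Pi=(u,v)$, where $u$ is a node of this tree and
$v$ is either a proper descendant of $u$ or the symbol $\bot$. The symbol
$\bot$ has no leaves and is never raised. The leaves of $\Pi$ are those in
the subtree of $u$ but not in the subtree of $v$. Their number is denoted
by $|\Pi|$, and $|\Pi|\ge1$.

The piece is \emph{active} at $c$ if $c$ raises $u$ and does not raise
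$v$. Being active is a test, which we also denote by $\Pi$. By property
(b), an active piece has a raised leaf.

\begin{lemma}\label{lem:split}
Let $|\Pi|\ge2$. There are at most four pieces, each with at most
$\frac23|\Pi|$ leaves, whose leaves partition those of $\Pi$, and such
that one of them is active whenever $\Pi$ is active.
\end{lemma}
\begin{proof}
First let $\Pi=(u,\bot)$. Descend from $u$, always to a child with the
most leaves, and stop at the first node $u'$ with at most $\frac23|\Pi|$
leaves. It has more than $\frac13|\Pi|$ leaves. Take the pieces $(u,u')$
and $(u',\bot)$.

Now let $\Pi=(u,v)$ with $v\ne\bot$. Let $a$ be the lowest node on the
path from $u$ to $v$ whose subtree contains more than half of the leaves
of $\Pi$. Then $a\ne v$. Let $b$ be the child of $a$ on this path, and let
$b'$ be the other child. Take $(u,a)$, $(b,v)$ and $(b',\bot)$, omitting
the first if $u=a$ and the second if $b=v$. The first two have at most
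$|\Pi|/2$ leaves each. If the third has more than one leaf, split it as in
the previous paragraph.

Suppose that $\Pi$ is active. If $a$ is not raised, then $(u,a)$ is
active. Otherwise $b$ or $b'$ is raised, and so $(b,v)$ or $(b',\bot)$ is
active.
\qed\end{proof}

\section{Separating circuits are large}

For $W\subseteq\Omega_M$, let $\mu(W)=|W|/|\Omega_M|$. We call $W$
\emph{thick} if, for all free $i$ and $j$, every $(i,j)$-fibre that meets
$W$ contains at least $\delta L^2$ points of $W$.

\begin{lemma}\label{lem:proj}
Let $W\subseteq Y_M(\Pi)$ be thick, and let $i,j$ be free. Then
$\pi_{ij}(W)$ is a thick subset of $Y_{M+ij}(\Pi)$.
\end{lemma}
\begin{proof}
The inclusion follows from Lemma \ref{lem:gen}. Let $i',j'$ be free in
$M+ij$, and let $w\in W$. The map $\pi_{ij}$ sends the $(i',j')$-fibre
through $w$ bijectively onto the $(i',j')$-fibre through $\pi_{ij}(w)$.
Hence the latter contains at least $\delta L^2$ points of $\pi_{ij}(W)$.
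\qed\end{proof}

\begin{lemma}\label{lem:prune}
Every $W\subseteq\Omega_M$ has a thick subset $W'$, possibly empty, with
\[
\mu(W')\ge\mu(W)-\delta\sum_{i,j\ \mathrm{free}}\mu(\pi_{ij}(W)).
\]
\end{lemma}
\begin{proof}
As long as some fibre meets the current set in fewer than $\delta L^2$
points, but at least one, delete these points. Each fibre is emptied at
most once, and exactly $|\pi_{ij}(W)|$ of the $(i,j)$-fibres meet $W$. The
bound follows from $|\Omega_M|=L^2|\Omega_{M+ij}|$.
\qed\end{proof}

\begin{lemma}\label{lem:leaves}
Let $W\subseteq Y_M(\Pi)$ be nonempty and thick. If $|M|=k-1$, then
$|\Pi|\ge L\mu(W)$. If $|M|<k-1$, then $|\Pi|\ge\delta L$.
\end{lemma}
\begin{proof}
Every point of $W$ has a completion that raises a leaf of $\Pi$. By Lemmas
\ref{lem:exp} and \ref{lem:tree}(c), we obtain the following fact.
\begin{quote}
$(*)$ For every point of $W$, there is a free $i$ such that
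$e_{i,\theta_i}$ labels a leaf of $\Pi$.
\end{quote}
If $|M|=k-1$, a point is just a position on the only free path. Different
positions give different edges, so $|\Pi|\ge|W|=L\mu(W)$.

Otherwise, fix a free bridge index $j$, and suppose that $|\Pi|<\delta L$.
Start at any point of $W$ and treat the free path indices $i$ in turn. The
$(i,j)$-fibre through the current point contains at least $\delta L^2$
points of $W$, and these show at least $\delta L$ different values of
$\theta_i$. Move to one of them for which $e_{i,\theta_i}$ labels no leaf
of $\Pi$. This move changes no other position. The final point contradicts
$(*)$.
\qed\end{proof}

\begin{theorem}\label{theo:sep}
Let $k\ge2$, $n\ge4k$ and $1\le\alpha\le n^{k-1}$. The size $S$ of every
separating circuit satisfies
\begin{equation}\label{eq:main}
\ln S\ \ge\ \frac{n}{10^6\,k^3\,\alpha^{1/(k-1)}\ln(2k\alpha)}-k\ln n .
\end{equation}
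\end{theorem}
\begin{proof}
Put
\[
\gamma=(16k\alpha)^{-1/(k-1)},\qquad
\varepsilon=4k^2\delta/\gamma,\qquad \Lambda=\ln(2k\alpha)>1 .
\]
We claim that $\varepsilon>1/(70\Lambda)$. Assume the contrary. In
particular, $\varepsilon<1$ and $\delta<1$.

We run a process that maintains a piece $\Pi$, a matching $M$, a nonempty
thick set $W\subseteq Y_M(\Pi)$ and a counter $h$, subject to
\begin{equation}\label{eq:inv}
\frac{\mu(W)}{|\Pi|}\ge\frac{(1-\varepsilon)^h}{\gamma^{|M|}\,d}
\qquad\text{and}\qquad |\Pi|\le(2/3)^h d .
\end{equation}
Initially $\Pi$ is the whole tree, $M=\emptyset$, $W=\Omega_\emptyset$ and
$h=0$. This is valid by Lemma \ref{lem:tree} and $\delta<1$. While
$|M|<k-1$, we perform one of two steps.

\emph{Matching step.} Suppose that $\mu(\pi_{ij}(W))\ge\mu(W)/\gamma$ for
some free $i,j$. Replace $M$ by $M+ij$ and $W$ by $\pi_{ij}(W)$. By Lemma
\ref{lem:proj}, all invariants are preserved.

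\emph{Splitting step.} Suppose that there is no such pair. By Lemma
\ref{lem:leaves}, $|\Pi|\ge\delta L=12\sigma\ge2$. Split $\Pi$ into pieces
$\Pi_r$ by Lemma \ref{lem:split}. The sets $W\cap Y_M(\Pi_r)$ cover $W$.
Prune each of them to a thick set $W_r$ by Lemma \ref{lem:prune}. There
are at most four sets and at most $k^2$ pairs $(i,j)$, and every
projection has density less than $\mu(W)/\gamma$. Hence
\[
\sum_r\mu(W_r)\ge\mu(W)-4k^2\delta\,\mu(W)/\gamma
=(1-\varepsilon)\mu(W).
\]
Since $\sum_r|\Pi_r|=|\Pi|$, some $r$ satisfies
$\mu(W_r)/|\Pi_r|\ge(1-\varepsilon)\mu(W)/|\Pi|>0$. Continue with $\Pi_r$
and $W_r$, and increase $h$ by one. Again all invariants are preserved.

Each step enlarges $M$ or shrinks $\Pi$, so the process ends, and then
$|M|=k-1$. By Lemma \ref{lem:leaves}, (\ref{eq:inv}) and
$d\le8k\alpha L$, the final state satisfies
\[
\frac1L\ \ge\ \frac{\mu(W)}{|\Pi|}\ \ge\
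\frac{16k\alpha\,(1-\varepsilon)^h}{d}\ \ge\
\frac{2(1-\varepsilon)^h}{L}.
\]
It follows that $\varepsilon h\ge1/2$.

On the other hand, the last step was a matching step, which did not change
$\Pi$. Lemma \ref{lem:leaves}, applied just before that step, gives
$|\Pi|\ge\delta L$. Using $1/\gamma\le16k\alpha$, we get
\[
(3/2)^h\le\frac{d}{\delta L}\le\frac{8k\alpha}{\delta}
=\frac{32k^3\alpha}{\varepsilon\gamma}
\le\frac{512k^4\alpha^2}{\varepsilon}
\le\frac{(2k\alpha)^7}{\varepsilon}.
\]
Thus $h\le2.5\,(7\Lambda+\ln(1/\varepsilon))$. As
$\varepsilon\le1/(70\Lambda)<1/70$, we conclude that
\[
\varepsilon h\le\frac14+\frac{2.5\ln70}{70}<\frac12 .
\]
This contradiction proves the claim.

Finally, $L\ge n/(8k)$ and $1/\gamma\le32\,\alpha^{1/(k-1)}$. Therefore
\[
\sigma=\frac{\delta L}{12}=\frac{\varepsilon\gamma L}{48k^2}
>\frac{n}{70\cdot32\cdot8\cdot48\cdot k^3\alpha^{1/(k-1)}\Lambda},
\]
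which implies (\ref{eq:main}).
\qed\end{proof}

\section{Dynamic programs for small flows}

To match the lower bound, we enforce disjointness on one small part of the
network at a time, by colour coding \cite{AYZ95}, and we add up the
results.

\begin{theorem}\label{theo:up}
Let $k\ge2$, $n\ge4k$ and $1\le\alpha\le n^{k-1}$. There is a $(\min,+)$
circuit with ratio $\alpha$ whose size $S$ satisfies
\[
\ln S=O\!\left(\frac{k^2\ln k\cdot n}{\alpha^{1/(k-1)}}+k\ln n\right).
\]
\end{theorem}
\begin{proof}
Let $B=\lfloor\alpha^{1/(k-1)}\rfloor\le n$. Partition the vertices into
$B$ groups of at most $\lceil n/B\rceil$ vertices. For each of the
$B^{k-1}$ sequences $J$ of $k-1$ groups, let $E_J$ be the set of edges
whose tail lies in one of these groups. Any $k$ simple paths use at most
$u=k(k-1)\lceil n/B\rceil$ edges of $E_J$.

There are at most $(kn^2)^u$ ways to select at most $u$ edges of $E_J$ and
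give them colours from $[k]$. A random colouring $E_J\to[k]$ extends a
given one of them with probability at least $k^{-u}$. By a union bound,
there is a family $X_J$ of $O(k^uu\ln n)$ colourings of $E_J$ that
contains an extension of each.

For $\chi\in X_J$ and $i\in[k]$, delete the edges of $E_J$ whose colour is
not $i$. Let $D_{J,\chi,i}(c)$ be the distance from $s$ to $t$ in the
remaining graph. Discard $\chi$ if one of its $k$ graphs has no $s$--$t$
path. The Bellman--Ford recurrence computes each distance in size
$O(n^3)$. Define
\[
F(c)=\sum_J\ \min_{\chi\in X_J}\ \sum_{i=1}^kD_{J,\chi,i}(c).
\]
This circuit has size $B^{k-1}k^un^{O(1)}$, as required.

Consider $k$ optimal edge-disjoint simple paths. For every $J$, some
$\chi\in X_J$ gives colour $i$ to the edges of path $i$ in $E_J$, for all
$i$. This colouring is not discarded. Hence each term of the outer sum is
at most $\OPT(c)$, and $F(c)\le\alpha\,\OPT(c)$.

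Conversely, choose a minimizing colouring and its $k$ shortest paths for
every $J$. Let $H$ be the union of all these paths. Its cost is at most
$F(c)$. Any $k-1$ edges lie in some $E_J$. They miss some colour $i$ of
the colouring chosen for $J$, so the corresponding path avoids them. By
Menger's theorem, $H$ contains $k$ edge-disjoint $s$--$t$ paths. Hence
$F(c)\ge\OPT(c)$.
\qed\end{proof}

For fixed $k$, the lower bound disappears if maximum gates are allowed. A
similar effect is known for the exact spanning tree problem \cite{JS20b}.
We use a two-player form of the pebble game of \cite{FHW80}, as in
\cite{KV95}, with dual potentials in place of a topological order.

\begin{theorem}\label{theo:max}
A $(\min,\max,+)$ circuit of size $n^{O(k)}$ computes $\OPT(c)$ exactly
for all nonnegative cost vectors $c$.
\end{theorem}
\begin{proof}
Place $k$ tokens at $s$. Once moved, a token occupies an edge, and its
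\emph{location} is the head of that edge. In each round, Max selects a
token whose location is not $t$. Min moves it to an unoccupied edge that
leaves its location, and pays the cost of this edge. The game ends when
all locations are $t$. If it has not ended after $kn$ rounds, Min pays
$\infty$.

Backward induction on the $n^{O(k)}$ states gives a circuit for the value
of the game. The set of states with infinite value does not depend on $c$,
so these states can be left out. By following optimal disjoint paths, Min
pays at most $\OPT(c)$.

By linear programming duality, there is a potential $\phi$ on the
vertices, with $\phi(s)=0$, such that
\[
\OPT(c)=k\phi(t)-\sum_ey_e,\qquad
y_{(a,b)}=\max\{0,\ \phi(b)-\phi(a)-c(a,b)\}.
\]
Since $c\ge0$, we have $\phi(t)\ge0$, and truncating $\phi$ to
$[0,\phi(t)]$ increases no $y_e$. So we may assume that $\phi$ has its
values in this interval.

Let Max always select an unfinished token whose location has the least
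potential, and consider a play that ends. Fix $0\le\tau<\phi(t)$. A token
that rises above $\tau$ is not selected again until all tokens are above
$\tau$. At that moment the tokens occupy $k$ distinct edges $(a,b)$ with
$\phi(a)\le\tau<\phi(b)$. Integrating over $\tau$, we see that the set $H$
of edges used in the play satisfies
\[
k\phi(t)\le\sum_{(a,b)\in H}\max\{0,\phi(b)-\phi(a)\}
\le\sum_{e\in H}(c(e)+y_e).
\]
Thus Min pays at least $\OPT(c)$.
\qed\end{proof}

\section{Minimum-cost small flows without cancellation}

Lemma \ref{lem:sep} and Theorems \ref{theo:sep} and \ref{theo:up} together
give our first main result.

\begin{theorem}\label{theo:main}
Let $k\ge2$, $n\ge4k$ and $1\le\alpha\le n^{k-1}$. Every $(\min,+)$
circuit that has ratio $\alpha$ on the cost vectors with entries in
$\{1,\lfloor\alpha n\rfloor+1\}$, for minimum-cost flow of value $k$ or
for one of its variants, satisfies (\ref{eq:main}). For fixed $k$,
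\[
\Omega\!\left(\frac{n}{\alpha^{1/(k-1)}\log 2\alpha}\right)-O(\log n)
\le \log S(n,k,\alpha)\le
O\!\left(\frac{n}{\alpha^{1/(k-1)}}+\log n\right).
\]
\end{theorem}

\begin{corollary}
For every fixed $k\ge2$, the following holds for $(\min,+)$ circuits and
minimum-cost flow of value $k$ in the complete unit-capacity network.
\begin{enumerate}
\item[(i)] Exact computation, and every constant ratio, requires size
$2^{\Theta(n)}$.
\item[(ii)] For fixed $0<\eta<k-1$, the ratio $n^{k-1-\eta}$ requires size
$2^{\Omega(n^{\eta/(k-1)}/\log n)}$.
\item[(iii)] Circuits of polynomial size attain the ratio
$(n/\log n)^{k-1}$, and the ratio of any such circuits is
$\Omega((n/\log^2n)^{k-1})$.
\end{enumerate}
\end{corollary}

Inequality (\ref{eq:main}) also covers the range $k=O(\log n)$ studied in
\cite{LP}. There, size $2^kn^{O(1)}$ forces
$\alpha^{1/(k-1)}=\Omega(n/(k^5\log^2n))$, that is, a ratio of at least
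$n^{(1-o(1))(k-1)}$.

For $k=2$, the undirected vertex-disjoint variant asks for a shortest
simple cycle through two given vertices. This problem therefore also needs
size $2^{\Omega(n)}$. Cycles through specified vertices are another
well-known application of cancellation in characteristic two \cite{BHT12}.

We now turn to polynomials. An arithmetic circuit is \emph{monotone} if it
has binary $+$ and $\times$ gates and only positive real constants, so
that no monomial can cancel. A polynomial in the edge variables
\emph{detects flows of value $k$} if the following holds for every
subgraph $G$: after the variables outside $G$ are set to zero, the
polynomial is nonzero if and only if $G$ has $k$ edge-disjoint $s$--$t$
paths. The definition for the variants is analogous. Our second main
result bounds the degree of such polynomials.

\begin{theorem}\label{theo:deg}
Let $k\ge2$, $n\ge4k$ and $1\le\alpha\le n^{k-1}$. Suppose that a monotone
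arithmetic circuit of size $S$ computes a polynomial of degree at most
$\alpha n$ that detects flows of value $k$, for the problem or for one of
its variants. Then (\ref{eq:main}) holds. In particular, for fixed $k$,
degree $O(n)$ requires size $2^{\Omega(n)}$, and polynomial size requires
degree $\Omega(n^k/\log^{2k-2}n)$. For fixed $k$ and directed
edge-disjoint paths, polynomial size and degree $O(n^k/\log^{k-1}n)$ can
be attained together.
\end{theorem}
\begin{proof}
Replace $+$ by $\min$, $\times$ by $+$, and all constants by $0$. The new
circuit $F$ outputs the least cost of a monomial of the polynomial, with
edges counted according to their exponents.

For every path system $x$, some monomial uses only edges of its paths.
Hence $F(c_x)\le d$. The edges of cost $1$ in a cut vector do not contain
$k$ edge-disjoint $s$--$t$ paths, so every monomial has an edge of cost
$C$. Thus $F$ is separating, and Theorem \ref{theo:sep} applies.

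For the last statement, make the reverse replacement of gates in the
circuit of Theorem \ref{theo:up}, with $\alpha=(n/\log n)^{k-1}$. Each
Bellman--Ford subcircuit has degree less than $n$, so the total degree is
at most $k\alpha n$. Give cost $0$ to the edges of a subgraph $G$ and cost
$1$ to the others. Some monomial uses only edges of $G$ if and only if the
$(\min,+)$ circuit outputs $0$. This happens if and only if $\OPT=0$, that
is, if and only if $G$ has $k$ edge-disjoint $s$--$t$ paths.
\qed\end{proof}

\section{Final remarks}

For fixed $k$, our bounds on the logarithm of the size leave a factor
$O(\log2\alpha)$ open. It comes from pruning once in every splitting step,
and we do not know whether it can be removed.

The lower bounds are proved for complete networks. It would be interesting
to know whether they persist in planar networks. Another open question is
whether the trade-off holds for circuits that can also multiply by
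positive real scalars \cite{HS26}. Our proof counts the leaves of a parse
tree, and with small scalars the ratio no longer bounds their number.

\begin{thebibliography}{99}

\bibitem{AYZ95}
N. Alon, R. Yuster, U. Zwick.
Color-coding. J. ACM 42(4), 1995.

\bibitem{BHT12}
A. Bj\"orklund, T. Husfeldt, N. Taslaman.
Shortest cycle through specified elements. Proc. SODA 2012.

\bibitem{B74}
R.P. Brent.
The parallel evaluation of general arithmetic expressions.
J. ACM 21(2), 1974.

\bibitem{CGRSS}
B. Cavalar, M. G\"o\"os, A. Riazanov, A. Sofronova, D. Sokolov.
Monotone circuit complexity of matching.
Proc. STOC 2026; arXiv:2507.16105.

\bibitem{FHW80}
S. Fortune, J. Hopcroft, J. Wyllie.
The directed subgraph homeomorphism problem.
Theoretical Computer Science 10, 1980.

\bibitem{HS26}
C. Hertrich, M. Stargalla.
Tropical circuits with scalar multiplication gates.
arXiv:2607.11540, 2026.

\bibitem{JS82}
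M. Jerrum, M. Snir.
Some exact complexity results for straight-line computations over
semirings. J. ACM 29(3), 1982.

\bibitem{J15}
S. Jukna.
Lower bounds for tropical circuits and dynamic programs.
Theory of Computing Systems 57, 2015; arXiv:1406.3065.

\bibitem{JS19}
S. Jukna, H. Seiwert.
Greedy can beat pure dynamic programming.
Information Processing Letters 142, 2019.

\bibitem{JS20a}
S. Jukna, H. Seiwert.
Approximation limitations of pure dynamic programming.
SIAM J. Computing 49(1), 2020; arXiv:2012.12831.

\bibitem{JS20b}
S. Jukna, H. Seiwert.
Sorting can exponentially speed up pure dynamic programming.
Information Processing Letters, 2020.

\bibitem{KW90}
M. Karchmer, A. Wigderson.
Monotone circuits for connectivity require super-logarithmic depth.
SIAM J. Discrete Mathematics 3(2), 1990.

\bibitem{KN25}
K. Kluk, J. Nederlof.
Lower bounds on pure dynamic programming for connectivity problems on
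graphs of bounded path-width. arXiv:2512.23121, 2025.

\bibitem{KV95}
P.G. Kolaitis, M.Y. Vardi.
On the expressive power of Datalog: tools and a case study.
J. Computer and System Sciences 51(1), 1995.

\bibitem{LP}
A. Lingas, M. Persson.
A fast parallel algorithm for minimum-cost small integral flows.
arXiv:1210.0340, 2012.

\bibitem{R26}
A. Rao.
Monotone circuit lower bounds from spread matchings.
ECCC Report TR26-129, 2026.

\bibitem{RM99}
R. Raz, P. McKenzie.
Separation of the monotone NC hierarchy. Combinatorica 19(3), 1999.

\bibitem{S74}
J.W. Suurballe.
Disjoint paths in a network. Networks 4(2), 1974.

\bibitem{VSBR83}
L.G. Valiant, S. Skyum, S. Berkowitz, C. Rackoff.
Fast parallel computation of polynomials using few processors.
SIAM J. Computing 12(4), 1983.

\end{thebibliography}
\end{document}
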